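# Fast Convergence Forces Flat Equilibrium Sets in Smooth Weakly Contracting Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem for doubly-contracting systems assumes that the equilibria form a subspace and concludes that trajectories converge exponentially. We prove a converse for time-invariant systems on $\mathbb R^n$ that have an equilibrium and are weakly contracting in an arbitrary norm. First, if the vector field is $C^1$ and the equilibrium set is locally exponentially stable, then this set is isometric to a subspace, and the Jacobian has the same range at all equilibria. Second, if the vector field is $C^{k,\alpha}$, then locally uniform convergence at a rate $t^{-\beta}$ with $\beta>1/(k+\alpha-1)$ already forces the isometry. This exponent is sharp for every $k\ge1$ and $\alpha\in(0,1]$: at the threshold, the equilibrium set can branch. Third, if the trajectories of a $C^{1,\alpha}$ field approach the union of the limit sets at a rate $o(t^{-1/\alpha})$, uniformly on bounded sets, then this union is isometric to a subspace and the isometry makes the motion on it linear. Finally, we apply the results to flow and averaging networks.

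## I. Introduction

*Problem description.* A system is weakly contracting if the matrix measure of its Jacobian is nonpositive. Jafarpour, Cisneros-Velarde and Bullo [7] call it doubly-contracting if it is also semi-contracting in a semi-norm whose kernel consists of equilibria. They show that every trajectory then converges exponentially to an equilibrium [7, Theorem 24].

The requirement that the equilibria form a subspace looks restrictive. Even a $C^\infty$ weakly contracting system can have a half-line, or two crossing lines, as its equilibrium set. We ask the reverse question: *to which equilibrium sets can a smooth weakly contracting system converge quickly?* Up to isometry, only subspaces are possible. We also find the exact exponent at which convergence becomes fast enough for this conclusion.

*Literature review.* A weakly contracting system on $\mathbb R^n$ has an equilibrium as soon as it has a bounded trajectory [7, Theorem 19]. Fixed point sets of nonexpansive maps in finite dimension are nonexpansive retracts, by a theorem of Bruck [2]. Such retracts can have boundaries and branch points.

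More is known for special norms. For strictly convex norms, the equilibrium set is convex and the asymptotic motion is linear; see Lemmens and van Gaans [9] for maps and Duvall and Sontag [4] for flows. The closest result to ours is due to Lins [12]. He proves that a nonempty fixed point set of a real analytic nonexpansive map is isometric to a subspace when the norm is polyhedral or strictly convex. His proof relies on analytic continuation. For gradient flows, Rebjock and Boumal [16] show that a $C^2$ cost with a linear error bound has a manifold of minimizers. To our knowledge, no earlier result derives the metric structure of the equilibrium set from a convergence rate.

*Contribution.* Our results hold for every norm and need only finite smoothness. We call a set flat if it is isometric to a normed space or, in the local setting, to a ball in one.

First, we show that a nonexpansive retract is flat whenever its retractions are odd to first order (Theorem 3).

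Second, we prove that the equilibrium set of a $C^{k,\alpha}$ weakly contracting system is flat if it attracts nearby trajectories, locally uniformly, at a rate $t^{-\beta}$ with $\beta>1/(k+\alpha-1)$ (Theorem 7). For $C^\infty$ fields any $\beta>0$ suffices, and for $C^1$ fields local exponential stability suffices. The key step is a parity argument on a real algebraic curve built from a Taylor polynomial of the field. Example 9 shows that the exponent is sharp. In the exponentially stable case on $\mathbb R^n$, the isometry can be computed from the Jacobian at a single equilibrium (Theorem 10).

Third, for $C^{1,\alpha}$ fields we allow persistent oscillations. Uniform attraction at a rate $o(t^{-1/\alpha})$ makes them isometric copies of linear oscillations, with frequencies taken from the spectrum of one Jacobian (Theorem 12).

*Paper organization.* Section II fixes notation. Section III proves the geometric criterion. Sections IV and V treat equilibria and oscillations, and Section VI discusses network systems. The Appendix proves an auxiliary lemma.

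## II. Notation

Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with matrix measure $\mu$. Fix $R\in(0,\infty]$, and write $B=\{x:\|x\|<R\}$ and $\overline B_\rho=\{x:\|x\|\le\rho\}$. We study $\dot x=f(x)$ under the following assumption.

**(A)** The map $f:B\to\mathbb R^n$ is $C^1$, $f(0)=0$, and $\mu(Df(x))\le0$ for all $x\in B$.

After a translation, the case $R=\infty$ covers every $C^1$ weakly contracting system on $\mathbb R^n$ with an equilibrium. The case $R<\infty$ covers a ball around any interior equilibrium of a smaller domain. The flow is $\phi_t$ and the equilibrium set is $E=\{x\in B:f(x)=0\}$. For an integer $k\ge1$ and $\alpha\in(0,1]$, the class $C^{k,\alpha}$ consists of the $C^k$ maps whose $k$th derivatives are locally $\alpha$-Hölder.

We have $f(x)-f(y)=A(x-y)$, where $A$ is an average of Jacobians, so that $\mu(A)\le0$. This gives two standard estimates. For $\lambda\ge0$ and every $C^1$ curve $w$ in $B$,

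$$\|x-y\|\le\|(x-\lambda f(x))-(y-\lambda f(y))\|,\tag{1}$$

$$\|w(t)-\phi_t(x)\|\le\|w(0)-x\|+\int_0^t\|\dot w-f(w)\|\,d\tau.\tag{2}$$

By (2), $\phi_t$ is defined for all $t\ge0$, is nonexpansive, preserves each $\overline B_\rho\subset B$, and satisfies $\|\phi_t(x)-x\|\le t\|f(x)\|$.

A *nonexpansive retraction* onto $Z\subseteq B$ is a $1$-Lipschitz map $r:B\to Z$ that fixes $Z$ pointwise. If one exists, then $Z\cap\overline B_\rho$ is compact for $\rho<R$, and

$$\|r(x)-x\|\le2\operatorname{dist}(x,Z).\tag{3}$$

In a finite-dimensional normed space, a functional $\xi$ *norms* $y$ if $\|\xi\|\le1$ and $\xi(y)=\|y\|$. A unit vector $v$ is *smooth* if it has a unique norming functional $\xi_v$. In that case, as $T\to\infty$, we have $\|Tv+y\|-T\to\xi_v(y)$, and any functionals norming $Tv+y$ converge to $\xi_v$. Smooth vectors are dense in the unit sphere, so the functionals $\xi_v$ separate points.

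## III. Flat sets and symmetric retracts

This section is purely geometric.

**Definition 1 (Flat sets).** A set $Z\subseteq B$ is *flat* if there are a finite-dimensional normed space $Y$ and a bijective isometry
$$\iota:\{y\in Y:\|y\|<R\}\to Z,\qquad \iota(0)=0.$$
Distances in $Z$ are measured in the norm of $\mathbb R^n$.

**Definition 2 (Symmetric retracts).** A set $Z\subseteq B$ containing $0$ is a *symmetric retract* if the following holds. For every finite list of pairs $(c_i,h_i)\in Z\times\mathbb R^n$ and every $\eta>0$, there are $\epsilon\in(0,\eta)$ and a nonexpansive retraction $r$ onto $Z$ such that, for all $i$, we have $c_i\pm\epsilon h_i\in B$ and

$$\|r(c_i+\epsilon h_i)+r(c_i-\epsilon h_i)-2c_i\|\le\eta\epsilon.\tag{4}$$

**Theorem 3 (Rigidity of symmetric retracts).** *Every symmetric retract is flat.*

The proof uses two published results.

- (Le Donne [8].) Suppose that a locally compact geodesic metric space has a transitive isometry group and a bijection that multiplies all distances by some $\lambda>1$. Then it is isometric to a sub-Finsler Carnot group.
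- (Pansu [15].) Let $F$ be a Lipschitz map from a Carnot group, with dilations $\delta_t$, to $\mathbb R^n$. For almost every $g$, the maps $x\mapsto(F(g\,\delta_tx)-F(g))/t$ converge to a group homomorphism as $t\to0^+$.

*Proof.* Let $Z$ be a symmetric retract. For a set $X$ and $c\in X$, a *configuration* of $(X,c)$ is the distance matrix $d_{ij}=\|z_i-z_j\|$ of a finite tuple $z_0=c,z_1,\dots,z_m$ in $X$. Its radius is $\max_id_{0i}$.

*(Step 1: Configurations can be rescaled.)* Let $d$ be a configuration of $(Z,c)$ of radius $\rho$, and let $\lambda>0$ satisfy $\|c\|+\max\{1,\lambda\}\rho<R$. We claim that $\lambda d$ is a configuration of $(Z,c)$.

We may assume that the points are distinct. Apply Definition 2, with $\eta<1$, to the pairs $(z_i,z_i-c)$, and put
$$z_i^\pm=r\big(z_i\pm\epsilon(z_i-c)\big).$$
Then $z_0^\pm=c$. Nonexpansiveness gives $d^\pm_{ij}\le(1\pm\epsilon)d_{ij}$, while (4) and the triangle inequality give $d^+_{ij}+d^-_{ij}\ge2d_{ij}-2\eta\epsilon$. Therefore

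$$(1\pm\epsilon)d_{ij}-2\eta\epsilon\le d_{ij}^\pm\le(1\pm\epsilon)d_{ij}.$$

Since $\epsilon<\eta$ and $\eta$ is arbitrary, we obtain the following. For every tuple of distinct points based at $c$ and every $\delta>0$, there are arbitrarily small $\epsilon>0$ and tuples based at $c$ with

$$\big|\log(d_{ij}^\pm/d_{ij})\mp\epsilon\big|\le\delta\epsilon\qquad(i\ne j).\tag{5}$$

Write $\log\lambda=\sigma T$ with $\sigma=\pm1$ and $T\ge0$. Take $\delta>0$ so small that $\|c\|+e^{\delta T}\max\{1,\lambda\}\rho<R$. Let $I$ be the set of $t\in[0,T]$ for which $(Z,c)$ has a configuration $d'$ with
$$\big|\log(d'_{ij}/d_{ij})-\sigma t\big|\le\delta t\qquad(i\ne j).$$
The corresponding tuples lie in a fixed compact subset of $Z$, so $I$ is closed. It contains $0$. By (5), applied to $d'$, its maximum cannot be less than $T$. Hence $T\in I$. Letting $\delta\to0$ and using compactness proves the claim.

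*(Step 2: Configurations determine the set.)* Consider two pointed sets with the same configurations. Suppose that, for some $R'\in(0,\infty]$, all their points are at distance less than $R'$ from the base points, and that their closed balls of radius less than $R'$ about the base points are compact.

A diagonal argument on countable dense subsets gives base-point-preserving isometric embeddings in both directions. Each composition maps every such ball isometrically into itself. An isometric self-map of a compact metric space is onto. Hence the two pointed sets are isometric.

*(Step 3: A tangent set.)* Fix a nonexpansive retraction $r$ onto $Z$. By the Arzelà–Ascoli theorem, there are $\epsilon_j\to0^+$ such that $r_j(x)=r(\epsilon_jx)/\epsilon_j$ converges locally uniformly on $\mathbb R^n$. The limit $r_0$ is a nonexpansive retraction of $\mathbb R^n$ onto a closed set $Z_0$. Every $z\in Z_0$ is the limit of the points $r_j(z)\in Z/\epsilon_j$, which satisfy $\|r_j(z)\|\le\|z\|$. Conversely, every limit point of a sequence $z_j\in Z/\epsilon_j$ belongs to $Z_0$. We record three properties.

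(a) For each $c\in Z_0$, the configurations of $(Z_0,c)$ are closed under multiplication by every $\lambda>0$. To see this, approximate a tuple by tuples in $Z/\epsilon_j$, apply Step 1 for large $j$, and pass to a limit.

(b) The configurations of $(Z_0,c)$ do not depend on $c$. Indeed, let $d$ be a configuration at $c'$. By (a), some tuple based at $c'$ has matrix $d/\lambda$. Add $c$ as a new base point and rescale by $\lambda$, using (a) again. This gives a tuple with matrix $d$ whose first point is at distance $\lambda\|c-c'\|$ from $c$. Now let $\lambda\to0$.

(c) The pointed sets $(Z,0)$ and $(Z_0\cap B,0)$ have the same configurations. Given a tuple in $Z$, rescale it by $\epsilon_j$ using Step 1, divide the new points by $\epsilon_j$, and pass to a limit. Given a tuple $(z_i)$ in $Z_0\cap B$, rescale the tuple $(\epsilon_jr_j(z_i))$ in $Z$ by $1/\epsilon_j$ using Step 1. The resulting tuples lie in a compact subset of $Z$, and any limit has the required distances.

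*(Step 4: The tangent set is isometric to a normed space.)* If $Z_0=\{0\}$, there is nothing to prove. Otherwise, note that $Z_0$ is locally compact. It is geodesic, because $r_0$ maps the segment between two points of $Z_0$ to a path in $Z_0$ of no greater length. By (a), (b) and Step 2, it has a dilation and a transitive isometry group. Le Donne's theorem shows that it is isometric to a sub-Finsler Carnot group.

Apply Pansu's theorem to the inclusion of this group in $\mathbb R^n$. The limit homomorphism is again an isometric embedding, so the group is abelian. An abelian sub-Finsler Carnot group is a finite-dimensional normed space $Y$.

Thus $(Z_0,0)$ is isometric to $(Y,0)$. By (c) and Step 2, $Z$ is flat. ∎

On the whole space, the isometry is realized by a linear map.

**Lemma 4 (Flat retracts are graphs).** *Let $R=\infty$, and let $Z$ be flat and the image of a nonexpansive retraction. Then there is a linear projection $P$ with $\|P\|\le1$ that maps $Z$ isometrically onto $\operatorname{Img}P$.*

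The proof adapts arguments of Figiel [5] and Lindenstrauss [10] and is given in the Appendix.

## IV. Weakly contracting systems converging to equilibria

### A. Resolvents and their first-order symmetry

We begin with a standard construction.

**Lemma 5 (Resolvents).** *Assume (A). For $\lambda\ge0$ and $x\in B$, the equation $z-\lambda f(z)=x$ has a unique solution $z=J_\lambda(x)$ in $B$. The map $J_\lambda$ is nonexpansive and fixes $E$ pointwise. Moreover, there is a nonexpansive retraction onto $E$.*

*Proof.* Let $\|x\|<\rho<R$. By (1), $\|z-\lambda f(z)\|\ge\rho$ whenever $\|z\|=\rho$ and $\lambda\ge0$. By homotopy in $\lambda$, the Brouwer degree of $z\mapsto z-\lambda f(z)$ on $\overline B_\rho$ at $x$ is one, so a solution exists. Uniqueness and nonexpansiveness follow from (1). Clearly $J_\lambda$ fixes $E$.

Finally, $\|J_\lambda(x)\|\le\|x\|$ and $\|f(J_\lambda(x))\|\le2\|x\|/\lambda$. Any locally uniform subsequential limit of $J_\lambda$ as $\lambda\to\infty$ is therefore a nonexpansive retraction onto $E$. ∎

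The next lemma says that resolvents are odd to first order at an equilibrium, even when $\lambda$ grows like a negative power of the displacement. The admissible power depends on the smoothness of $f$.

**Lemma 6 (First-order symmetry).** *Assume (A). Let $q=\ell/m$, where $\ell\ge m$ are odd positive integers. Let $c\in E$, and suppose that $f(c+z)=p(z)+o(\|z\|^q)$ for a polynomial map $p$. Fix $M>0$ and put $\lambda=M\epsilon^{1-q}$. Then, for every $h\in\mathbb R^n$,*

$$J_\lambda(c+\epsilon h)+J_\lambda(c-\epsilon h)-2c=o(\epsilon)\qquad\text{as }\epsilon\to0^+.\tag{6}$$

We use basic facts about semialgebraic sets [1, Chapter 2] and the following classical theorem: a real algebraic set of dimension one has an even number of half-branches at each of its points ([14, Lemma 3.3], [1, Section 9.5]).

*Proof.* For small $\tau\ne0$ of either sign, define
$$u_\tau(h)=\tau^{-m}\big(J_{M\tau^{m-\ell}}(c+\tau^mh)-c\big).$$
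This makes sense because $m-\ell$ is even. With $\epsilon=\tau^m>0$, the left side of (6) equals $\epsilon(u_\tau(h)-u_{-\tau}(h))$. It therefore suffices to prove that $u_\tau(h)$ has a two-sided limit as $\tau\to0$. The maps $u_\tau$ are nonexpansive and fix $0$, so it suffices to do this for a dense set of $h$.

*(Step 1: An algebraic approximation.)* Define
$$G_\tau(u)=u-M\tau^{-\ell}f(c+\tau^mu),\qquad H_\tau(u)=u-M\tau^{-\ell}p(\tau^mu).$$
Then $G_\tau(u_\tau(h))=h$ and $G_\tau(0)=0$. By (1),

$$\|G_\tau(u)-G_\tau(u')\|\ge\|u-u'\|.\tag{7}$$

By Sard's theorem, we may assume that $h$ is a regular value of $(\tau,u)\mapsto H_\tau(u)$ on $(\mathbb R\setminus\{0\})\times\mathbb R^n$. Then
$$\Gamma=\{(\tau,u):\tau\ne0,\ H_\tau(u)=h\}$$
is a smooth semialgebraic curve. The critical values of the function $\tau$ on $\Gamma$ form a semialgebraic null set, which is finite. Hence $h$ is a regular value of $H_\tau$ for all sufficiently small $\tau\ne0$.

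Put $\rho=\|h\|+1$. Since $mq=\ell$, the hypothesis on $p$ gives
$$\delta(\tau):=\sup_{\|u\|\le\rho}\|G_\tau(u)-H_\tau(u)\|\to0\qquad\text{as }\tau\to0.$$

*(Step 2: An odd number of branches on each side.)* By (7), $\|G_\tau(u)-h\|\ge1$ when $\|u\|=\rho$. This remains true as $M$ decreases to $0$, so $G_\tau$ has degree one on $\overline B_\rho$ at $h$. Once $\delta(\tau)<1$, so does $H_\tau$. Thus, for small $\tau\ne0$, the equation $H_\tau(u)=h$ has an odd number of solutions in $\overline B_\rho$. By (7), each solution satisfies

$$\|u-u_\tau(h)\|\le\delta(\tau).\tag{8}$$

On a sufficiently short interval $(0,\tau_0)$, these solutions form disjoint graphs of an odd number of continuous semialgebraic functions. Being bounded, the functions have limits as $\tau\to0^+$. By (8), their limits coincide, and $u_\tau(h)$ tends to the common value $u^+$.

In the same way, the solutions for $\tau<0$ and $u_\tau(h)$ tend to a common value $u^-$ as $\tau\to0^-$. Both limits have norm at most $\|h\|<\rho$.

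*(Step 3: Parity.)* Let $\Gamma'$ be the Zariski closure of $\Gamma$ in $\mathbb R^{n+1}$. It is a real algebraic set of dimension one. It lies in the algebraic set
$$\{(\tau,u):\tau^\ell(u-h)=Mp(\tau^mu)\},$$
so it agrees with $\Gamma$ outside the hyperplane $\tau=0$. By minimality of the closure, no irreducible component of $\Gamma'$ lies in this hyperplane. Hence $\Gamma'$ meets the hyperplane in a finite set.

Suppose that $u^+\ne u^-$. The half-branches of $\Gamma'$ at $(0,u^+)$ are then exactly the graphs over $(0,\tau_0)$ found in Step 2. Their number is odd, which is impossible. Hence $u^+=u^-$. ∎

### B. Convergence rates and flatness

**Theorem 7 (Fast convergence implies flatness).** *Assume (A). In (i) and (ii), let $f\in C^{k,\alpha}$ and $s=k+\alpha$, or let $f\in C^\infty$ and $s=\infty$. Each of the following conditions implies that $E$ is flat.*

*(i) Every $c\in E$ has a neighborhood $U$ and constants $K>0$ and $q\in[1,s)$ such that*
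$$\operatorname{dist}(x,E)^q\le K\|f(x)\|\qquad(x\in U).\tag{9}$$

*(ii) Every $c\in E$ has a neighborhood $U$ and constants $K>0$ and $\beta>1/(s-1)$ such that*
$$\operatorname{dist}(\phi_t(x),E)\le Kt^{-\beta}\qquad(x\in U,\ t>0).\tag{10}$$

*(iii) The bound (9) holds with $q=1$ near every $c\in E$. This is the case if $E$ is locally exponentially stable, meaning that every $c\in E$ has a neighborhood $U$ and constants $K,\gamma>0$ such that*
$$\operatorname{dist}(\phi_t(x),E)\le Ke^{-\gamma t}\operatorname{dist}(x,E)\qquad(x\in U,\ t\ge0).\tag{11}$$

*Condition (iii) needs no smoothness beyond $C^1$. If $R=\infty$, then in each case a linear projection of norm at most one maps $E$ isometrically onto its image subspace.*

*Proof.* We first turn rates into error bounds. For every $t>0$,
$$\operatorname{dist}(x,E)\le t\|f(x)\|+\operatorname{dist}(\phi_t(x),E).$$
Under (10), and for $f(x)\neq0$, choose $t=\|f(x)\|^{-1/(1+\beta)}$. This gives (9) with $q=1+1/\beta<s$, so (ii) implies (i). Under (11), choose $t$ with $Ke^{-\gamma t}\le1/2$. This gives (9) with $q=1$.

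We now show that $E$ is a symmetric retract. Fix finitely many pairs $(c_i,h_i)\in E\times\mathbb R^n$ and $\eta>0$, and put $H=\max_i\|h_i\|$.

Near $E$, the bound (9) remains true when $q$ increases, and ratios of odd integers are dense. In case (i), we can therefore choose one such ratio $q\in[1,s)$ and one constant $K$ that work near every $c_i$. In case (iii), take $q=1$. In both cases, Taylor's theorem gives the hypothesis of Lemma 6 at every $c_i$.

Choose $M$ so large that $4(2KH/M)^{1/q}\le\eta/2$. Put $\lambda=M\epsilon^{1-q}$, $x_i^\pm=c_i\pm\epsilon h_i$ and $z_i^\pm=J_\lambda(x_i^\pm)$. Since $\|z_i^\pm-c_i\|\le\epsilon H$, we have
$$\|f(z_i^\pm)\|=\frac{\|z_i^\pm-x_i^\pm\|}{\lambda}\le\frac{2H}{M}\,\epsilon^q.$$
Let $r$ be the retraction from Lemma 5. For small $\epsilon$, inequalities (3) and (9) give
$$\|r(z_i^\pm)-z_i^\pm\|\le2(2KH/M)^{1/q}\epsilon\le\eta\epsilon/4.$$
Lemma 6 gives $\|z_i^++z_i^--2c_i\|\le\eta\epsilon/2$ for small $\epsilon$. Hence the nonexpansive retraction $r\circ J_\lambda$ satisfies (4). Theorem 3 and Lemma 4 complete the proof. ∎

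**Remark 8 (Comparison with literature).** If $T$ is a $C^1$ nonexpansive map, then $f=T-\mathrm{id}$ is weakly contracting, so Theorem 7 also applies to fixed point sets. If $T$ is real analytic, the Łojasiewicz inequality supplies (9) for some $q$. Theorem 7 thus recovers, in finite dimension, the isometry to a subspace proved in [12]. It shows that analyticity is needed only to provide an error bound, and that no condition on the norm is needed. △

The exponent in Theorem 7 cannot be improved.

**Example 9 (Branching at the threshold).** Let $s=k+\alpha$. On $\mathbb R^2$, consider

$$\dot x_i=-\operatorname{sign}(x_i)\,g(x),\qquad g(x)=\frac{|x_1x_2|^s}{(x_1^2+x_2^2)^{s/2}},\qquad g(0)=0.\tag{12}$$

The field is $C^{k,\alpha}$ away from the origin and positively homogeneous of degree $s$, so it is $C^{k,\alpha}$ everywhere.

Off the axes, $g=(x_1^{-2}+x_2^{-2})^{-s/2}$ increases with each $|x_j|$. Column $j$ of the Jacobian therefore has diagonal entry $-|\partial_jg|$ and off-diagonal entry of modulus $|\partial_jg|$. Thus (12) is weakly contracting in the $\ell_1$-norm.

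The equilibrium set is the union of the two axes. It is not flat, since removing the origin leaves four components. The distance to it is $d=\min_i|x_i|$, and
$$\dot d=-g\le-2^{-s/2}d^s.$$
Hence (9) holds with $q=s$, and (10) holds with $\beta=1/(s-1)$, on all of $\mathbb R^2$.

The two extreme cases are similar. For $s=1$, system (12) is Lipschitz, has a nonexpansive flow, and satisfies (11). So $C^1$ cannot be weakened to Lipschitz in (iii). Taking instead $g=\exp(-1/(x_1x_2)^2)$ gives a $C^\infty$ weakly contracting system with the same equilibrium set. So smoothness alone does not imply flatness. △

### C. A converse to double contraction

A doubly-contracting system on $\mathbb R^n$ satisfies (11), because its semi-norm is equivalent to the distance to $E$. Conversely, (11) forces the following linear structure.

**Theorem 10 (Exponentially stable equilibrium sets).** *Assume (A) with $R=\infty$, and condition (iii) of Theorem 7. Then*

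*(i) the subspace $\mathcal N=\operatorname{Img}Df(c)$ is the same for all $c\in E$;*

*(ii) for every $c\in E$, we have $\mathbb R^n=\operatorname{Ker}Df(c)\oplus\mathcal N$, and the projection along $\mathcal N$ maps $E$ isometrically onto $\operatorname{Ker}Df(c)$.*

*In particular, every translate of $\mathcal N$ contains exactly one equilibrium.*

*Proof.* Write $A_c=Df(c)$. By the inverse function theorem, $DJ_\lambda(c)=(I-\lambda A_c)^{-1}$, and this matrix has norm at most one. Hence $A_c$ has no nontrivial Jordan block at zero. As $\lambda\to\infty$, the matrix $DJ_\lambda(c)$ converges to the projection $\Pi_c$ onto $\operatorname{Ker}A_c$ along $\operatorname{Img}A_c$. In particular, $\|\Pi_c\|\le1$.

Let $P$ be the projection from Theorem 7, let $W=\operatorname{Img}P$, and put
$$N(x;v)=\lim_{\epsilon\to0^+}\frac{\|x+\epsilon v\|-\|x\|}{\epsilon}.$$
If $w\in\operatorname{Ker}A_c$, then (9) with $q=1$ gives $\operatorname{dist}(c+\epsilon w,E)=o(\epsilon)$. Since $P$ is isometric on $E$, it follows that

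$$N\big(P(c-c');P(w-w')\big)=N(c-c';w-w')\tag{13}$$

for all $c,c'\in E$, $w\in\operatorname{Ker}A_c$ and $w'\in\operatorname{Ker}A_{c'}$. Taking $c=c'$ shows that $P$ is isometric on $\operatorname{Ker}A_c$.

For part (i), start from
$$\|J_\lambda(c+\epsilon h)-J_\lambda(c'+\epsilon h)\|\le\|c-c'\|.$$
Differentiate at $\epsilon=0^+$ and let $\lambda\to\infty$. This gives $N(c-c';\Pi_ch-\Pi_{c'}h)\le0$ for every $h$. Using (13) with both $h$ and $-h$, we obtain

$$\xi P\Pi_c=\xi P\Pi_{c'}\quad\text{for every }\xi\in W^*\text{ that norms }Pc-Pc'.\tag{14}$$

Fix $c,c'\in E$ and a smooth unit vector $v$ of $W$. Let $c_T\in E$ satisfy $Pc_T=Tv$. Let $\xi_T$ norm $Tv-Pc$, and let $\xi_T'$ norm $Tv-Pc'$. Applying (14) twice gives
$$\xi_TP\Pi_c-\xi_T'P\Pi_{c'}=(\xi_T-\xi_T')P\Pi_{c_T}.$$
Both functionals tend to $\xi_v$, and $\|P\Pi_{c_T}\|\le1$. Therefore $\xi_vP\Pi_c=\xi_vP\Pi_{c'}$. Since the $\xi_v$ separate points, $P\Pi_c$ does not depend on $c$. Its kernel is $\operatorname{Img}A_c$, because $P$ is injective on $\operatorname{Ker}A_c$. This proves (i).

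For part (ii), join $0$ to any point of $E$ by a Lipschitz curve $\zeta$ in $E$. Almost everywhere, $\dot\zeta\in\operatorname{Ker}A_\zeta$, and so
$$P\Pi_c\dot\zeta=P\Pi_\zeta\dot\zeta=P\dot\zeta.$$
Integration gives $P\Pi_c=P$ on $E$. Now $P$ maps $E$ isometrically onto $W$, and it maps $\operatorname{Ker}A_c$ isometrically into $W$. Hence $\Pi_c$ maps $E$ isometrically onto $\operatorname{Ker}A_c$. ∎

## V. Weakly contracting systems with oscillations

Trajectories of a weakly contracting system need not converge, as the harmonic oscillator shows. Let $\mathcal A\subseteq B$ be the union of all $\omega$-limit sets. The following facts are standard (compare [3], [4], [9]); we include the short proof.

**Lemma 11 (Limit retraction).** *Assume (A). There is a nonexpansive retraction $r$ onto $\mathcal A$ that commutes with the flow and satisfies $\|\phi_t(x)-\phi_t(r(x))\|\to0$ for all $x\in B$. Each $\phi_t$ maps $\mathcal A$ isometrically onto itself.*

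*Proof.* Choose times $s_j$ such that $t_j=s_{j+1}-s_j\to\infty$ and $\phi_{s_j}$ converges locally uniformly to a map $F$. Let $r$ be a locally uniform subsequential limit of $\phi_{t_j}$. Then $r$ is nonexpansive, takes values in $\mathcal A$, commutes with the flow, and satisfies $F\circ r=F$.

The nonincreasing function $\|\phi_t(x)-\phi_t(r(x))\|$ therefore tends to zero. Since $\phi_t(r(x))=r(\phi_t(x))$, the map $r$ fixes every $\omega$-limit point. Thus a subsequence of $\phi_{t_j}$ tends to the identity on $\mathcal A$, which forces each $\phi_t$ to be isometric there. Surjectivity follows from compactness of the invariant sets $\mathcal A\cap\overline B_\rho$. ∎

**Theorem 12 (Fast attraction implies linear oscillations).** *Assume (A), and let $f\in C^{1,\alpha}$. Suppose that, for every $\rho<R$,*

$$\liminf_{t\to\infty}\ t^{1/\alpha}\sup_{\|x\|\le\rho}\operatorname{dist}(\phi_t(x),\mathcal A)=0.\tag{15}$$

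*Then*

*(i) $\mathcal A$ is flat, with an isometry $\iota$ as in Definition 1, and for $R=\infty$ it is isometric to a subspace of $\mathbb R^n$;*

*(ii) there is a linear map $\Omega$ on $Y$ such that $\phi_t(\iota(y))=\iota(e^{t\Omega}y)$, and every trajectory in $B$ is asymptotic to one of these;*

*(iii) every eigenvalue of $\Omega$ is an eigenvalue of $Df(0)$ on the imaginary axis.*

*Proof.* For part (i), we show that the retraction $r$ of Lemma 11 satisfies (4). Fix finitely many pairs $(c_i,h_i)\in\mathcal A\times\mathbb R^n$. Put $H=\max_i\|h_i\|$, and choose $\rho$ with $\max_i\|c_i\|<\rho<R$.

Since $f\in C^{1,\alpha}$, there is $\Lambda$ such that
$$\Big\|\tfrac12(f(x)+f(y))-f\big(\tfrac{x+y}2\big)\Big\|\le\Lambda\|x-y\|^{1+\alpha}\qquad(x,y\in\overline B_\rho).$$
Applying (2) to $w=\frac12(\phi_t(x)+\phi_t(y))$ gives

$$\Big\|\tfrac12(\phi_t(x)+\phi_t(y))-\phi_t\big(\tfrac{x+y}2\big)\Big\|\le\Lambda t\|x-y\|^{1+\alpha}.\tag{16}$$

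Let $(c,h)$ be one of the pairs. For small $\epsilon$, the points
$$x_\pm=c\pm\epsilon h,\qquad z_\pm=r(x_\pm),\qquad z=\tfrac12(z_++z_-)$$
lie in $\overline B_\rho$. Let $D$ be the supremum in (15) at time $t$, and put $\theta=\Lambda t(2\epsilon H)^{1+\alpha}$.

By Lemma 11, $z_\pm$ are the images under $\phi_t$ of two points of $\mathcal A\cap\overline B_\rho$ at distance at most $2\epsilon H$. Applying (16) to these points gives $\operatorname{dist}(z,\mathcal A)\le\theta+D$. By (3),
$$\|z-r(z)\|\le2\theta+2D.$$

Next, (3) gives $\|\phi_t(z_\pm)-\phi_t(x_\pm)\|\le2D$, because $r$ commutes with the flow. Applying (16) to $z_\pm$ and to $x_\pm$, we find
$$\|r(z)-c\|=\|r(\phi_t(z))-\phi_t(c)\|\le\|\phi_t(z)-\phi_t(c)\|\le2\theta+2D.$$

Thus the left side of (4), which is $2\|z-c\|$, is at most $8\theta+8D$. With $\epsilon=\kappa t^{-1/\alpha}$,
$$\frac{8\theta+8D}{\epsilon}=8\Lambda(2H)^{1+\alpha}\kappa^\alpha+\frac{8t^{1/\alpha}D}{\kappa}.$$
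Choose $\kappa>0$ small, and then $t$ large using (15). This makes both $\epsilon$ and the last expression smaller than any given $\eta$. Theorem 3 and Lemma 4 now give (i).

For part (ii), the maps $\iota^{-1}\circ\phi_t\circ\iota$ are bijective isometries of an open ball of $Y$ and fix its center. Mankiewicz's theorem [13] states that a bijective isometry between open connected subsets of normed spaces extends to an affine isometry. Our maps therefore form a continuous semigroup of linear isometries, which has the form $e^{t\Omega}$. The asymptotic statement follows from Lemma 11.

For part (iii), the spectrum of $\Omega$ is imaginary because each $e^{t\Omega}$ is an isometry. Let $\iota_0:Y\to\mathbb R^n$ be a subsequential limit of $\iota(\epsilon\,\cdot)/\epsilon$ as $\epsilon\to0^+$. It is an isometric embedding with $\iota_0(0)=0$. Linearizing (ii) at the origin gives
$$\iota_0(e^{t\Omega}y)=e^{tDf(0)}\iota_0(y).$$
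By Figiel's theorem [5], an isometric embedding of normed spaces that fixes the origin has a linear left inverse $Q$ on the span of its image. Hence $e^{t\Omega}y=Qe^{tDf(0)}\iota_0(y)$ for all $y\in Y$ and $t\ge0$. Linear independence of the functions $t^je^{\nu t}$ proves (iii). ∎

**Remark 13 (Comparison with literature).** Duvall and Sontag [4] obtain linear asymptotic motion for strictly convex norms, with no condition on the rate. Theorem 12 obtains it for every norm under (15). Example 9 with $k=1$ shows that flatness can fail if the limit in (15) is only assumed finite. △

## VI. Application to network systems

In this section, $L$ is the Laplacian of a connected weighted undirected graph and $\mathbf 1$ is the all-ones vector.

### A. Flow systems can have flat equilibrium sets that are not subspaces

Consider $\dot x=-L\psi(x)$, where $\psi(x)=(\psi_1(x_1),\dots,\psi_n(x_n))$, each $\psi_i$ is $C^1$, $\psi_i(0)=0$ and $\psi_i'\ge1$. The Jacobian is Metzler with zero column sums, so the system is weakly contracting in the $\ell_1$-norm. Since $\psi^{-1}$ is nonexpansive, (9) holds with $q=1$.

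The equilibrium set is the curve $\psi_1(x_1)=\dots=\psi_n(x_n)$, which in general is not a straight line. The total mass $\mathbf 1^{\mathsf T}x$ maps it isometrically onto $\mathbb R$, and $\mathcal N=\mathbf 1^\perp$. Thus "isometric to a subspace" cannot be strengthened to "equal to a subspace."

### B. Averaging systems with non-proportional gains are not weakly contracting

Theorem 10 gives a test that rules out all norms at once.

**Corollary 14 (State-dependent gains).** *Let $b_1,\dots,b_n:\mathbb R\to\mathbb R_{>0}$ be $C^1$. If the system $\dot x_i=-b_i(x_i)(Lx)_i$ is weakly contracting on $\mathbb R^n$ in some norm, then all ratios $b_i/b_j$ are constant.*

*Proof.* Here $E=\operatorname{span}(\mathbf 1)$, and (9) holds locally with $q=1$. At the equilibrium $a\mathbf 1$, the range of the Jacobian is the orthogonal complement of $(1/b_1(a),\dots,1/b_n(a))$. By Theorem 10(i), the direction of this vector does not depend on $a$. ∎

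### C. Competitive systems can branch at the boundary

On $\mathbb R^3_{\ge0}$, the Lotka–Volterra system $\dot x_i=-x_i\sum_{j\ne i}x_j$ is weakly contracting in the $\ell_1$-norm. Its equilibria are the three nonnegative half-axes. The flow preserves the order of the coordinates, and the second largest coordinate $y$ satisfies $\dot y\le-y^2$. Hence the distance to the equilibrium set is at most $2/t$.

This field is polynomial and converges at a polynomial rate, yet its equilibrium set branches. The full ball around an equilibrium in (A) is therefore essential.

## VII. Conclusion

For $C^{k,\alpha}$ weakly contracting systems on $\mathbb R^n$, locally uniform convergence at a rate $t^{-\beta}$ with $\beta>1/(k+\alpha-1)$ forces the equilibrium set to be isometric to a subspace, and this exponent is sharp. In particular, for $C^1$ fields the subspace hypothesis of double contraction is necessary, up to isometry, for exponential stability. For oscillating systems we have proved the analogous threshold only for $k=1$. We do not know whether it extends to $k\ge2$.

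## Appendix: Proof of Lemma 4

If $Y=\{0\}$, take $P=0$. Otherwise, let $r$ be a nonexpansive retraction onto $Z$, and put $\pi=\iota^{-1}\circ r:\mathbb R^n\to Y$.

*(Step 1: $\pi$ is linear on the convex hull of $Z$.)* Let $x=\sum_i\theta_i\iota(y_i)$ be a convex combination, and let $v$ be a smooth unit vector of $Y$. Then
$$\|\pi(x)+Tv\|\le\|x-\iota(-Tv)\|\le\sum_i\theta_i\|y_i+Tv\|.$$
Subtract $T$ and let $T\to\infty$ to obtain $\xi_v(\pi(x))\le\xi_v(\sum_i\theta_iy_i)$. Replacing $v$ by $-v$ gives equality. Hence $\pi(x)=\sum_i\theta_iy_i$. Since $\pi(0)=0$, the map $\pi$ agrees on the convex hull of $Z$ with a linear map $Q_0$ defined on $V=\operatorname{span}Z$.

*(Step 2: Extension to $\mathbb R^n$.)* Let $\chi$ be a smooth probability density on $V$, compactly supported in the relative interior of the convex hull of $Z$. Let $\pi_\epsilon$ be mollifications of $\pi$ on $\mathbb R^n$, and put
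$$Q_\epsilon=\int_VD\pi_\epsilon(x)\chi(x)\,dx.$$
Each $Q_\epsilon:\mathbb R^n\to Y$ has norm at most one. For $w\in V$, integration by parts gives
$$Q_\epsilon w=-\int_V\pi_\epsilon\,\partial_w\chi\,dx\ \longrightarrow\ -\int_VQ_0x\,\partial_w\chi\,dx=Q_0w.$$
Any limit point $Q$ of $Q_\epsilon$ therefore satisfies $\|Q\|\le1$ and $Q\circ\iota=\mathrm{id}_Y$.

*(Step 3: The projection.)* By Rademacher's theorem, $\iota$ is differentiable at some point. Its derivative $S$ there is a linear isometric embedding, and $QS=\mathrm{id}_Y$. Thus $P=SQ$ is a projection of norm at most one. Since $P\circ\iota=S$, it maps $Z$ isometrically onto $\operatorname{Img}S=\operatorname{Img}P$. ∎
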